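# Sharp Convergence Conditions for Robbins Monro Algorithms with Rejections

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Chen's algorithm without restarts: a step which leaves the current compact set is rejected, and the set is enlarged. If the sets grow too slowly, the rejections can drive the iterates to infinity, even when the untruncated algorithm converges. For the sets $(q+1)^\beta K$ and steps of order $n^{-\alpha}$, we compute the exact growth exponent that the algorithm tolerates. It exceeds 1 only if the convex body $K$ is a centred Euclidean ball. Its largest value is $2\alpha$, attained by square root radii. We also give sets which handle any prescribed growth, and a central limit theorem.

**Key words:** stochastic approximation, expanding truncations, rejection, stability, central limit theorem.

## 1 Introduction

Stochastic algorithms are often stabilised by confining them to an increasing sequence of compact sets. In [Chen and Zhu, 1986], an iterate which leaves the current set is sent back to a fixed point and the set is enlarged. Convergence and asymptotic normality then hold without any growth condition (see [Lelong, 2008] and [Lelong, 2013]), but each restart discards the progress made. The algorithm written in [Lelong, 2005, equation (47)] is different: the set is enlarged and the iterate stays where it is. Theorem 5 of that paper states its convergence with no restriction on the sets. The two later papers use restarts, and point out that the convergence proof needs them. We ask for which sets the algorithm without restarts does converge.

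The closest results concern sets enlarged at every step. For the Euclidean projection, [Andradóttir, 1995] and [Sharia, 2014] prove convergence when the sets grow slowly enough. [Andrieu and Vihola, 2014] treat Markovian noise and general return mechanisms, and name rejection as one of the most common. Their Condition 2.1(iv) requires that a truncation never increase the Lyapunov function. For rejection, they ensure it by truncating on level sets of that function, which usually depend on the unknown root. In all these results, the growth of the sets is restricted only from above.

We remove the level set condition and find that the growth must also be restricted from below. A step may leave the compact set while approaching the root. Rejecting such steps creates an outward bias, and the iterates can then follow the moving boundary for ever. For every convex shape other than a centred ball, and for every polynomial rate of growth, this happens with the gradient of a strongly convex quadratic and a Lipschitz noise. In particular, Theorem 5 of [Lelong, 2005] does not hold as stated.

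Section 2 treats functions of linear growth. For balls of radii $r_q$ and steps of order $1/n$, convergence is guaranteed if and only if $r_{2q}-r_q$ is unbounded. Section 3 gives the critical growth exponent for polynomial radii, sets suited to any prescribed growth, and the central limit theorem. All the results hold whether the sets are enlarged at rejections only or at every step.

## 2 Robbins Monro algorithms with rejections

### 2.1 Presentation

Let $d\ge2$. We look for the root of $u(\theta)=\mathbb E(U(\theta,Z))$, $\theta\in\mathbb R^d$, where $U$ is measurable with values in $\mathbb R^d$. A *problem* is a pair $(U,Z)$ satisfying the following hypotheses.

**(H1.1)** $u$ is continuous, $u(\theta^*)=0$, and $\langle\theta-\theta^*,u(\theta)\rangle>0$ for all $\theta\ne\theta^*$.

**(H1.2)** $G(R)=\sup_{\|\theta\|\le R}\big(\mathbb E\|U(\theta,Z)\|^2\big)^{1/2}$ is finite for all $R$.

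The steps are $\gamma_n=\gamma/(n+1)^\alpha$, with $\gamma>0$ and $\frac12<\alpha\le1$. We set
$$t_n=\sum_{k=1}^n\gamma_k,\qquad \Gamma_n=\sum_{k>n}\gamma_k^2=O(n^{1-2\alpha}).$$

Let $K$ be a compact convex set with $B(0,k_1)\subset K\subset B(0,k_2)$, where $k_1>0$ and balls are closed. The truncation sets are $\mathcal K_q=r_qK$, where $(r_q)_{q\ge0}$ is positive, nondecreasing and unbounded. We call $K$ *round* if it is a Euclidean ball centred at $0$, and then take its radius to be 1. With $j$ the gauge of $K$, we define
$$h(\theta)=\|\theta\|,\quad h_q=r_q\quad\text{if $K$ is round},\qquad h(\theta)=\log j(\theta),\quad h_q=\log r_q\quad\text{otherwise}.$$
In both cases $\mathcal K_q=\{h\le h_q\}$.

Let $(Z_n)$ be independent copies of $Z$, generating the filtration $(\mathcal F_n)$. Starting from a deterministic $\theta_0\in\mathcal K_0$ and $\sigma_0=0$, the algorithm is
$$\tilde\theta_{n+1}=\theta_n-\gamma_{n+1}U(\theta_n,Z_{n+1}),\qquad
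\theta_{n+1}=\begin{cases}\tilde\theta_{n+1}&\text{if }\tilde\theta_{n+1}\in\mathcal K_{\sigma_n},\\ \theta_n&\text{otherwise (a rejection).}\end{cases}\tag{1}$$
The *counter* $(\sigma_n)$ is any adapted sequence whose increments belong to $\{0,1\}$ and equal 1 at each rejection. Counting the rejections gives the algorithm of [Lelong, 2005]. Taking $\sigma_n=n$ gives the rejection scheme of [Andrieu and Vihola, 2014]. We always have $\sigma_n\le n$ and $\theta_n\in\mathcal K_{\sigma_n}$.

Let $1-\pi$ be the probability that $\theta_n\to\theta^*$ with finitely many rejections. We say that the algorithm *converges* if $\pi=0$.

We say that it *fails at exponent $p$* if, for every $\theta_0\in\mathcal K_0$ and $\varepsilon>0$, there is a problem such that:

- $Z$ takes four values, and each $U(\cdot,z)$ is $C^\infty$ with $\|U(\theta,z)\|=O(\|\theta\|^p)$ at infinity;
- for every counter, $\mathbb P(\|\theta_n\|\to\infty)\ge1-\varepsilon$.

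### 2.2 A criterion for convergence and a criterion for failure

The first criterion comes from bounding the probability of crossing a spherical shell. It is proved in Appendix A. From now on $a=\|\theta^*\|$, so that
$$B(\theta^*,k_1r_q-a)\subset\mathcal K_q\subset B(\theta^*,k_2r_q+a).$$

**Proposition 1.** *Let $0\le N<N'$ and $0<R<R'$ satisfy $\mathcal K_N\subset B(\theta^*,R)$ and $B(\theta^*,R')\subset\mathcal K_{N'}$. Set*
$$\ell^2=\sup_{\|\theta-\theta^*\|\le R'}\frac{\mathbb E\|U(\theta,Z)\|^2}{R^2+\|\theta-\theta^*\|^2},\qquad T=t_{N'}-t_N+\sqrt{(N'-N)\Gamma_{N'}}.$$
*Then*
$$\pi\log(R'/R)\le2\ell\sqrt{\Gamma_N}+\ell^2\Gamma_N+2\kappa\ell T\tag{2}$$
*with $\kappa=1$. If $K$ is round, (2) also holds with $\kappa=a/R$.*

The second criterion is proved in Appendix C. Let
$$F_p(\theta)=(1+\|\theta\|^2)^{(p-1)/2},\qquad D_n=\bigcup_{n/20\le q\le n}\{h_q-1\le h\le h_q\}.$$

**Proposition 2.** *For every $C_0\ge1$ there is $\eta>0$, depending only on $K$ and $C_0$, with the following property. Let $p\in\mathbb R$ and $0<\tau\le1$. Assume that*

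**(H2.1)** *for $n$ large, $C_0^{-1}\le n^\tau\gamma_{n+1}F_p\le C_0$ on $D_n$;*

**(H2.2)** *for $n$ large, $h_{q'}-h_q\le C_0(q'-q)n^{-\tau}+\eta$ whenever $n/20\le q\le q'\le2n$;*

**(H2.3)** *if $K$ is round, $r_n=o(n^\tau)$.*

*Then the algorithm fails at exponent $p$.*

*When $p=1$, the examples have $U(\cdot,z)$ globally Lipschitz and $u$ strictly monotone. If moreover $K$ is not round, then $u$ is linear with a symmetric positive definite matrix, and each $U(\cdot,z)$ is linear outside $B(\theta_0,1)$.*

### 2.3 Functions of linear growth

When $G(R)=O(R)$, the untruncated algorithm converges almost surely [Robbins and Siegmund, 1971]. Any failure in this class is therefore caused by the rejections.

#### 2.3.1 The general case

**Theorem 1.**

*(i) If $\limsup_q h_q/t_q=\infty$, the algorithm converges for every problem with $G(R)=O(R)$.*

*(ii) If $h_{q+1}-h_q=O(\gamma_q)$, it fails at exponent 1, with the examples described in Proposition 2.*

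*Proof.* (i) The number $\ell$ is bounded uniformly in $R\ge1$ and $R'$. Take $N=0$ and $N'=q$ large. Then $T=t_q+\sqrt{q\Gamma_q}=O(t_q)$.

If $K$ is not round, take $R=k_2r_0+a+1$ and $R'=k_1r_q-a$. Inequality (2) gives $\pi=O(t_q/\log r_q)$, so $\pi=0$.

If $K$ is round, fix $M>1$ and take $R'=r_q-a$ and $R=R'/M$. For $q$ large, (2) gives $\pi\log M\le c(1+Mt_q/r_q)$, with $c$ independent of $M$ and $q$. Hence $\pi\log M\le c$ for every $M$, and $\pi=0$.

(ii) Apply Proposition 2 with $p=1$ and $\tau=\alpha$. Hypotheses (H2.1) and (H2.2) hold for a large enough $C_0$, whatever $\eta$. In the round case $r_n=O(t_n)=o(n^\alpha)$, because $\alpha>1/2$. □

**Remark 1.** The theorem decides every case in which $(h_{q+1}-h_q)/\gamma_q$ has a limit in $[0,\infty]$. For instance, the cubes $[-(q+1)^\beta,(q+1)^\beta]^d$ fail for every $\beta>0$, and the balls of radii $\log(q+2)$ fail too. The examples satisfy all the hypotheses of [Lelong, 2005, Theorem 5], whose noise condition follows from (H1.2).

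#### 2.3.2 The case of balls and $\alpha=1$

In this case the criterion is exact for arbitrary radii.

**Theorem 2.** *Let $K$ be round and $\alpha=1$. If $\sup_q(r_{2q}-r_q)=\infty$, the algorithm converges for every problem with $G(R)=O(R)$. Otherwise it fails at exponent 1.*

*Proof.* Suppose that the supremum is infinite. By Theorem 1(i), we may assume that $r_q=O(\log q)$. Fix $M>0$. For infinitely many $N$, Proposition 1 applies with
$$N'=2N,\qquad R=r_N+a,\qquad R'=R+M.$$
Both $\ell$ and $T$ are bounded independently of $N$ and $M$. For $N$ large, $\log(R'/R)\ge M/(2R)$. With $\kappa=a/R$, inequality (2) gives
$$\pi\le\frac cM\Big(\frac R{\sqrt N}+a\Big),$$
with $c$ independent of $N$ and $M$. Let $N\to\infty$ and then $M\to\infty$.

Suppose now that the supremum $b_0$ is finite. Then $r_n=O(\log n)$, and $r_{q'}-r_q\le6b_0$ for $n/20\le q\le q'\le2n$. Take $p=\tau=1$ and $C_0=2\max(\gamma,1/\gamma)$, and let $\eta$ be given by Proposition 2. If $s>6b_0/\eta$, its three hypotheses hold for the radii $r_q/s$. Replacing the resulting example $U(\theta,z)$ by $sU(\theta/s,z)$ gives an example for the radii $r_q$. □

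## 3 Fast growing functions

### 3.1 The critical exponent for polynomial radii

**Theorem 3.** *Let $r_q=r_0(q+1)^\beta$ with $\beta>0$, and define*
$$p_c=\begin{cases}1-\dfrac{1-\alpha}{\beta}&\text{if $K$ is not round},\\[2mm] 2-\dfrac{1-\alpha}{\beta}&\text{if $K$ is round and }\beta<\frac12,\\[2mm] 1+\dfrac{2\alpha-1}{2\beta}&\text{if $K$ is round and }\beta\ge\frac12.\end{cases}$$

*(i) The algorithm converges for every problem with $\liminf_{R\to\infty}G(R)/R^{p_c}=0$.*

*(ii) It fails at exponent $p_c$.*

**Remark 2.** Let $\bar G$ be positive and nondecreasing. By the theorem, the algorithm converges for all problems with $G=O(\bar G)$ if and only if $\liminf\bar G(R)/R^{p_c}=0$. For balls and $\bar G(R)=R^p$ with $1<p<2$, this condition reads
$$\frac{1-\alpha}{2-p}<\beta<\frac{2\alpha-1}{2(p-1)}.\tag{3}$$
The interval is nonempty exactly when $p<2\alpha$, and it then contains $\beta=1/2$. The upper bound in (3) is the one that [Sharia, 2014, Corollaries 2.6 and 2.7] gives for the Euclidean projection. The lower bound has no counterpart there.

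*Proof of (i).* Fix an integer $k$ with $k_1k^\beta\ge4k_2$. For $N$ large, Proposition 1 applies with $N'=kN$, $R=k_2r_N+a$ and $R'=2R$. We have $T=O(N^{1-\alpha})$ and $\ell\le G(2R+a)/R$.

Since $G$ is nondecreasing and $r_{N+1}/r_N\to1$, there is a sequence of values of $N$ along which $\ell=o(N^{\beta(p_c-1)})$. Along it,
$$\ell^2\Gamma_N=o\big(N^{2\beta(p_c-1)+1-2\alpha}\big),\quad \ell T=o\big(N^{\beta(p_c-1)+1-\alpha}\big),\quad \frac{\ell T}R=o\big(N^{\beta(p_c-2)+1-\alpha}\big).$$
If $K$ is not round, the first two exponents are nonpositive. If $K$ is round, $p_c$ is the minimum of the last two expressions in its definition, so the first and third exponents are nonpositive. In both cases (2) gives $\pi=0$. □

*Proof of (ii).* Take $p=p_c$. On $D_n$, $\|\theta\|$ is of order $n^\beta$, so $\gamma_{n+1}F_p$ is of order $n^{\beta(p-1)-\alpha}$.

If $K$ is not round, this order is $n^{-1}$ and $h_{q+1}-h_q=O(1/q)$. Proposition 2 applies with $\tau=1$.

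If $K$ is round and $\beta<1/2$, this order is $n^{\beta-1}$ and $h_{q+1}-h_q=O(q^{\beta-1})$. Proposition 2 applies with $\tau=1-\beta>\beta$.

It remains to treat a round $K$ with $\beta\ge1/2$. Here the squared steps accumulate, which is a known way of producing divergence (see for instance [Nguyen et al., 2026, Appendix C.3]). Let $P$ be a plane through $0$, and $J$ the rotation of $P$ by a right angle, extended by $0$ on $P^\perp$. We use Lemma 1 of Appendix B with a unit vector $e\in P$ and
$$u(\theta)=\frac\theta{1+\|\theta\|^2},\qquad w(\theta)=LF_p(\theta)J\theta.$$
Let $\phi(\theta)=(\|\theta\|/r_0)^{1/\beta}$, so that $\mathcal K_q=\{\phi\le q+1\}$. Consider $\theta\in P$ with $n/4\le\phi(\theta)\le n+1$. Both proposals $\tilde\theta=\theta-\gamma_{n+1}(u\pm w)(\theta)$ lie in $P$, and
$$\frac{\|\tilde\theta\|^2}{\|\theta\|^2}=\Big(1-\frac{\gamma_{n+1}}{1+\|\theta\|^2}\Big)^2+L^2\gamma_{n+1}^2F_p(\theta)^2.$$
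The first term is $1-o(1/n)$, and $\gamma_{n+1}^2F_p(\theta)^2$ is of order $1/n$. We can therefore fix $L$, and then $b_1$, such that $1\le\phi(\tilde\theta)-\phi(\theta)\le b_1$ for $n$ large.

Take $n_0$ large. With probability at least $1-\varepsilon$, Lemma 1 gives $\theta_{n_0}\in P$ and $\phi(\theta_{n_0})=n_0$. On this event we prove by induction that, for $n\ge n_0$,
$$\phi(\theta_n)\ge n/4\qquad\text{and}\qquad\phi(\theta_n)+\sigma_n\ge n.$$
The first inequality keeps $\theta_n$ outside $B(\theta_0,1)$. An accepted step raises $\phi$ by at least 1, so it preserves both inequalities. A rejection preserves the second one. It also forces
$$\phi(\theta_n)+b_1>\sigma_n+1\ge n+1-\phi(\theta_n),$$
so that $\phi(\theta_{n+1})=\phi(\theta_n)>(n+1-b_1)/2\ge(n+1)/4$. Hence $\|\theta_n\|\to\infty$. □

### 3.2 Sets for any prescribed growth

The limit $2\alpha$ disappears if the radii stay constant for a long time and then jump.

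**Theorem 4.** *Let $\bar G$ be positive and nondecreasing, and let $\Lambda=4k_2/k_1$. Choose integers $-1=N_{-1}<N_0<N_1<\cdots$ with $\bar G(3k_2\Lambda^i)^2\,\Gamma_{N_i}\le1$ for $i\ge0$, and set*
$$r_q=\Lambda^i\qquad\text{for }N_{i-1}<q\le N_i.$$
*Then the algorithm converges for every problem with $G=O(\bar G)$.*

*Proof.* For $i$ large, Proposition 1 applies with $N=N_i$, $N'=N_i+1$, $R=k_2\Lambda^i+a$ and $R'=2R$. Since $2R+a\le3k_2\Lambda^i$, we have $\ell\sqrt{\Gamma_N}=O(1/R)$. Moreover $T\le2\sqrt{\Gamma_N}$. The right-hand side of (2) therefore tends to zero. □

### 3.3 A central limit theorem

**Theorem 5.** *Assume that the algorithm converges, for instance by one of Theorems 1 to 4, and that*

**(H5.1)** *$u(\theta)=A(\theta-\theta^*)+o(\|\theta-\theta^*\|)$, with $A$ symmetric;*

**(H5.2)** *the matrix $Q$, equal to $A$ if $\alpha<1$ and to $A-I/(2\gamma)$ if $\alpha=1$, is positive definite;*

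**(H5.3)** *$\mathbb E\|U(\theta,Z)\|^s$ is bounded near $\theta^*$ for some $s>2$, and $\mathbb E(U(\theta,Z)U(\theta,Z)')$ is continuous at $\theta^*$, with value $\Sigma$.*

*Then $(\theta_n-\theta^*)/\sqrt{\gamma_n}$ converges in distribution to $\mathcal N\big(0,\int_0^\infty e^{-Qt}\Sigma e^{-Qt}dt\big)$.*

*Proof.* The classical theorem states that, under (H5.1) to (H5.3), this conclusion holds for an untruncated Robbins Monro sequence which converges almost surely to $\theta^*$ (see [Fabian, 1968]).

Let $\Pi$ be the projection on $B(\theta^*,1)$. For fixed $m$, run the untruncated algorithm from $\theta_m$ at time $m$, with the same $Z_n$ and with the function $U(\Pi(\cdot),\cdot)$. This function satisfies (H1.1) and has bounded second moments. The new sequence therefore converges almost surely, and the classical theorem applies to it.

It coincides with $(\theta_n)_{n\ge m}$ if, from time $m$ on, the latter stays in $B(\theta^*,1)$ and has no rejection. The probability of this event tends to 1 as $m\to\infty$, which proves the result. □

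## 4 Conclusion

When steps are rejected, a slow growth of the compact sets does not guarantee stability. Among polynomial sequences, balls of radii $\sqrt{q+1}$ tolerate the largest class of problems, which contains every growth exponent below $2\alpha$. Any other shape already fails at linear growth. If a bound on the growth is known, radii with long plateaus give convergence without restarts and without knowing the level sets of a Lyapunov function.

The failures proved here are worst case statements over classes of problems. For irregular radii, we have an exact criterion only in the setting of Theorem 2.

## A Crossing a shell

We prove Proposition 1. Write
$$\rho_n=\|\theta_n-\theta^*\|,\qquad \xi_{n+1}=\tilde\theta_{n+1}-\theta_n,\qquad \delta M_{n+1}=U(\theta_n,Z_{n+1})-u(\theta_n).$$
Then
$$\rho_{n+1}^2-\rho_n^2=-2\gamma_{n+1}\langle\theta_n-\theta^*,u(\theta_n)+\delta M_{n+1}\rangle+\|\xi_{n+1}\|^2+E_{n+1},\tag{4}$$
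where $E_{n+1}=\rho_n^2-\|\tilde\theta_{n+1}-\theta^*\|^2$ at a rejection and $E_{n+1}=0$ otherwise.

**Bounded paths converge.** Localising on the events $\{\|\theta_n\|\le k\}$ and using (H1.2), we see that $\sum\|\xi_n\|^2$ and $\sum\gamma_{n+1}\langle\theta_n-\theta^*,\delta M_{n+1}\rangle$ converge almost surely on $\{\sup\rho_n<\infty\}$. On this event the proposals are bounded, so they all lie in some $\mathcal K_q$, and there are at most $q$ rejections.

By (4) and (H1.1), $\rho_n$ then converges and $\sum\gamma_{n+1}\langle\theta_n-\theta^*,u(\theta_n)\rangle<\infty$. Since $u$ is continuous and $\sum\gamma_n=\infty$, the limit of $\rho_n$ is zero. Hence $\pi\le\mathbb P(\nu'<\infty)$, where $\nu'=\inf\{n:\rho_n>R'\}$.

**The effect of a rejection.** Let $\nu=\inf\{n:\sigma_n=N\}\ge N$. On $\{\nu'<\infty\}$ we have $\nu<\nu'$ and $\rho_\nu\le R$.

Consider a rejection at step $n+1$, with $\nu\le n<\nu'$. If $\sigma_n\ge N'$, the proposal lies outside $B(\theta^*,R')$, so $E_{n+1}\le0$. Let $I_{n+1}$ be the indicator of a rejection with $\nu\le n<\nu'$ and $\sigma_n<N'$. Then $\sum I_n\le N'-N$.

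We always have $E_{n+1}\le2\rho_n\|\xi_{n+1}\|$. If $K$ is round, a rejection implies $\|\tilde\theta_{n+1}\|>\|\theta_n\|$, and so
$$E_{n+1}=\|\theta_n\|^2-\|\tilde\theta_{n+1}\|^2+2\langle\theta^*,\xi_{n+1}\rangle\le2a\|\xi_{n+1}\|.$$
With either value of $\kappa$, we get $E_{n+1}\le2\kappa\sqrt{R^2+\rho_n^2}\,\|\xi_{n+1}\|I_{n+1}$ for $\nu\le n<\nu'$.

**The estimate.** Set
$$X_{n+1}=\frac{\|U(\theta_n,Z_{n+1})\|}{\sqrt{R^2+\rho_n^2}}\mathbf 1_{\nu\le n<\nu'},\qquad M=\sum_n\frac{2\gamma_{n+1}\langle\theta_n-\theta^*,\delta M_{n+1}\rangle}{R^2+\rho_n^2}\mathbf 1_{\nu\le n<\nu'}.$$
We have $\mathbb EX_n^2\le\ell^2$. The series $M$ is a sum of martingale increments, and $\mathbb EM^2\le4\ell^2\Gamma_N$.

By concavity, the increment of $\log(R^2+\rho_n^2)$ is at most (4) divided by $R^2+\rho_n^2$. Summing from $\nu$ to $\nu'-1$ and using (H1.1), we obtain on $\{\nu'<\infty\}$
$$\log\frac{R'}R\le\log\frac{R^2+R'^2}{2R^2}\le|M|+\sum_{n>N}\gamma_n^2X_n^2+2\kappa\sum_{n>N}\gamma_nX_nI_n.$$
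In the last sum, the terms with $n\le N'$ have total expectation at most $\ell(t_{N'}-t_N)$. By the Cauchy–Schwarz inequality, the others have total expectation at most $\ell\sqrt{(N'-N)\Gamma_{N'}}$. Taking expectations gives (2). □

## B Reaching the boundary

A local change of the noise places the iterate at a chosen boundary point.

**Lemma 1.** *Let $u$ and $w$ be smooth vector fields, with $u$ satisfying (H1.1). Let $e\in\partial K$ and $\varepsilon>0$, and let $n_0$ be such that $\theta_0$ is interior to $\mathcal K_{n_0-1}$. There is a problem with mean $u$, with $U(\cdot,z)$ smooth and $Z=(S,S')$ four-valued, such that:*

- *$S$ is uniform on $\{-1,1\}$, and $U(\theta,Z)=u(\theta)+Sw(\theta)$ outside $B(\theta_0,1)$;*
- *with probability at least $1-\varepsilon$, $\theta_{n_0}=r_{n_0-1}e$ and $\sigma_{n_0}\in\{n_0-1,n_0\}$.*

*Proof.* Let $S'$ be centred, two-valued and independent of $S$, with $\mathbb P(S'=1)^{n_0}\ge1-\varepsilon$. Let $\chi$ be smooth and supported in $B(\theta_0,1)$, with $\chi(\theta_0)=1$. Define the vector $v$ by $\theta_0-\gamma_{n_0}(u(\theta_0)+v)=r_{n_0-1}e$, and set
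$$U=u+(1-\chi)Sw+\chi S'v.$$
Suppose that $S'_1=\dots=S'_{n_0}=1$. The proposal from $\theta_0$ at step $n\le n_0$ is
$$\theta_0+\frac{\gamma_n}{\gamma_{n_0}}(r_{n_0-1}e-\theta_0).$$
For $n<n_0$ it lies outside $\mathcal K_{n_0-1}$ by convexity, and is rejected. Thus $\sigma_{n_0-1}=n_0-1$, and the proposal at step $n_0$ is accepted. □

## C Following the boundary

We prove Proposition 2. Far from the origin, the example has two equally likely moves, which keep the iterate in a thin sector of a plane. The first one points out of the truncation set and across the sector. The second one is almost tangent to the boundary and points back across the sector. Their mean approaches the root, but the first one is often rejected.

### C.1 The two moves

We choose below a plane $P$ with an orthonormal basis $(e_1,e_2)$, and two fields $f$ and $g$ which map $P$ into itself. The field $g$ depends on a parameter $\omega\in(0,1)$. Write $x=\langle\theta,e_1\rangle$ and $y=\langle\theta,e_2\rangle$. On the half-plane $P^+=P\cap\{x>0\}$, set $\psi=y/x$.

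We use Lemma 1 with $u=LF_pf$, $w=LF_p(f+g)$ and $e=e_1/j(e_1)$. Put $\mu=L\gamma_{n+1}F_p(\theta)$. Outside $B(\theta_0,1)$, the steps proposed for $S_{n+1}=1$ and $S_{n+1}=-1$ are
$$\xi_+=-\mu(2f+g)(\theta),\qquad\xi_-=\mu g(\theta).$$
Write $\Delta_\pm h=h(\theta+\xi_\pm)-h(\theta)$, and likewise for $\psi$. We claim that, for $\theta\in P^+$ and some $b>0$ depending only on $K$,
$$\begin{aligned}\Delta_+h&=\mu(2+o(1)),&\qquad\Delta_+\psi&=\mu(b+o(1)),\\ \Delta_-h&=\mu\psi(-\omega+o(1)),&\qquad\Delta_-\psi&=\mu\psi(-1+o(1)).\end{aligned}\tag{5}$$
The limits are taken as $\psi\downarrow0$ and $\mu\to0$, together with $\|\theta\|\to\infty$ and $\mu\|\theta\|\to0$ in the round case. The error terms depend on $L$ and $p$ only through $\mu$. For the increments of $\psi$ we use the identity
$$\psi(\theta+x\zeta)-\psi(\theta)=\frac{\zeta_2-\psi\zeta_1}{1+\zeta_1},\qquad\zeta=(\zeta_1,\zeta_2)\in P.\tag{6}$$

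**The case where $K$ is not round.** Choose $P$ containing two points of $\partial K$ with different norms. On the unit circle of $P$, the gauge $j$ is Lipschitz and nonconstant, so it has a nonzero derivative at some point $e_1$. By homogeneity, $j|_P$ is differentiable at $e_1$. With a suitable orientation of $e_2$, the gradient of $h|_P$ at $e_1$ is $(1,c)$, with $c>0$.

The subgradients of a convex function converge to its gradient at any point of differentiability [Rockafellar, 1970, Corollary 24.5.1]. Applying this to $j|_P$ and using homogeneity,
$$h(\theta+x\zeta)-h(\theta)=\zeta_1+c\zeta_2+o(\|\zeta\|)\qquad\text{as }(\psi,\zeta)\to0.\tag{7}$$
Define
$$f(\theta)=A\theta,\qquad A|_P=\begin{pmatrix}1&-2/c\\-2/c&1+4/c^2\end{pmatrix},\qquad g(\theta)=y\big((c-\omega)e_1-e_2\big),$$
with $A$ equal to the identity on $P^\perp$. The matrix $A$ is symmetric positive definite, so (H1.1) holds with $\theta^*=0$. We have
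$$\xi_+/x=\mu\big((-2,4/c)+O(\psi)\big),\qquad\xi_-/x=\mu\psi\,(c-\omega,-1).$$
Equations (6) and (7) give (5) with $b=4/c$.

**The case where $K$ is round.** Take any plane $P$, and let $J\theta=-ye_1+xe_2$. Set $\theta^*=2e_2$ and
$$f(\theta)=-J(\theta-\theta^*)+\frac{\theta-\theta^*}{\sqrt{1+\|\theta-\theta^*\|^2}},\qquad g(\theta)=-\frac{y\,J(\theta-\omega e_2)}{\sqrt{1+\|\theta\|^2}}.$$
The field $f$ is the sum of a skew affine field and of the gradient of a strictly convex function. It is strictly monotone and vanishes at $\theta^*$, so (H1.1) holds. We have
$$\xi_+/x=\mu\big((0,2)+o(1)\big),\qquad\xi_-/x=\mu\psi\big((0,-1)+o(1)\big),$$
which gives the increments of $\psi$, with $b=2$.

Since $\langle\theta,J(\theta-se_2)\rangle=sx$ for every real $s$,
$$\frac{\langle\theta,\xi_+\rangle}{\|\theta\|}=\mu(4-2+o(1)),\qquad\frac{\langle\theta,\xi_-\rangle}{\|\theta\|}=\mu\psi(-\omega+o(1)).$$
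Moreover,
$$0\le\|\theta+\xi\|-\|\theta\|-\frac{\langle\theta,\xi\rangle}{\|\theta\|}\le\frac{\|\xi\|^2}{2\|\theta\|}.$$
This remainder is $O(\mu^2\|\theta\|)$ for $\xi_+$ and $O(\mu^2\psi^2\|\theta\|)$ for $\xi_-$. As $\mu\|\theta\|\to0$, (5) follows.

In both cases $f$ and $g$ are smooth and globally Lipschitz. This gives the growth bound on $U$, and the formulas above give the properties announced for $p=1$.

### C.2 The constants

Set $C=C_0(3+b)$ and $\omega=1/(40C_0C^3)$. Choose $\delta\in(0,1]$ so that the four error terms in (5) are at most $\min(\omega,b)$ in absolute value when $0\le\psi\le\delta$ and the other variables are close enough to their limits. Then set
$$\eta=\frac\delta{24C^3},\qquad L=\frac{288C^4}\delta,\qquad\lambda_n=Ln^{-\tau}.$$
The constants $C$, $\omega$, $\delta$, $\eta$ and $L$ depend only on $K$ and $C_0$.

On $D_n$, (H2.1) gives $\lambda_n/C_0\le\mu\le C_0\lambda_n$. Also $\|\theta\|\to\infty$ uniformly on $D_n$, and (H2.3) gives $\mu\|\theta\|\to0$ in the round case. Hence, for $n$ large and $\theta\in D_n\cap P^+$ with $0\le\psi\le\delta$, the point $\theta$ lies outside $B(\theta_0,1)$, both proposals lie in $P^+$, and
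$$\lambda_n/C\le\Delta_+h\le C\lambda_n,\qquad0\le\Delta_+\psi\le C\lambda_n,\tag{8}$$
$$-\frac{\lambda_n\psi}{20C^3}\le\Delta_-h\le0,\qquad-\psi\le\Delta_-\psi\le-\frac{\lambda_n\psi}C.\tag{9}$$

### C.3 The iterates stay near the boundary

We use a negative drift argument, in the spirit of [Hajek, 1982], for
$$Y_n=\psi(\theta_n)+2C^2\big(h_{\sigma_n}-h(\theta_n)\big).$$
Call a time $n\ge n_0$ *good* if $\theta_n\in P^+$, $\psi(\theta_n)\ge0$, $Y_n\le\delta$ and $\sigma_n\ge n/20$. At a good time $\theta_n\in D_n$ and $\psi(\theta_n)\le\delta$, so (8) and (9) apply provided that $n_0$ is large.

The increment of $Y$ is the sum of a *counter term* $2C^2(h_{\sigma_{n+1}}-h_{\sigma_n})\ge0$ and of a *move term*. At a good time the move term is nonpositive:

- the step $\xi_-$ is always accepted, and its move term is at most $-\lambda_n\psi(\theta_n)/(2C)$;
- an accepted step $\xi_+$ has move term at most $-C\lambda_n$;
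- a rejected step has move term $0$.

Call the sign $-1$ *favourable* at step $n+1$ if $\theta_n\in P^+$ and $\psi(\theta_n)\ge\delta/4$. Otherwise call $+1$ favourable.

Suppose that $n$ is good and $Y_n\ge\delta/2$. If $\psi(\theta_n)<\delta/4$, then $h_{\sigma_n}-h(\theta_n)\ge\delta/(8C^2)\ge C\lambda_n$ for $n_0$ large, so $\xi_+$ would be accepted. In all cases,
$$\text{a favourable sign gives a move term at most }-\frac{\delta\lambda_n}{8C}.\tag{10}$$

Let $l_m=\lceil\eta m^\tau\rceil$. Consider the event that, for every $m\ge n_0$:

- at least a third of $S_{m+1},\dots,S_{m+l_m}$ are favourable;
- at least a third of $S_{m+1},\dots,S_{2m}$ equal $+1$.

The favourable sign is predictable, so the indicators of favourable draws are independent fair Bernoulli variables. By Hoeffding's inequality, the event fails with probability at most $\sum_{m\ge n_0}(e^{-l_m/18}+e^{-m/18})$.

Take $n_0$ so large that this sum is at most $\varepsilon/2$ and that $l_m\le2\eta m^\tau\le m$ for $m\ge n_0$. Apply Lemma 1 with $\varepsilon/2$, and work on the intersection of the two events. It has probability at least $1-\varepsilon$.

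We have $\psi(\theta_{n_0})=0$ and $h(\theta_{n_0})=h_{n_0-1}$. By (H2.2), $Y_{n_0}\le\delta/4$ for $n_0$ large, so $n_0$ is good. Suppose that $n>n_0$ is the first time which is not good. By (8) and (9), $\theta_n\in P^+$ and $\psi(\theta_n)\ge0$. We show that the other two conditions hold as well.

**The bound $Y_n\le\delta$.** Starting from $n_0$, cut time into consecutive blocks $[m,m+l_m]$. Consider a block with $m<n$ and $Y_m\le3\delta/4$. By (H2.2), its counter terms add up to at most
$$2C^2(2C_0\eta+\eta)\le6C^3\eta=\delta/4.$$
Hence $Y\le\delta$ in this block, up to time $n$.

If the block ends before $n$, we claim that $Y_{m+l_m}\le3\delta/4$. This is clear if $Y<\delta/2$ somewhere in the block. Otherwise (10) applies at least $l_m/3$ times, and the move terms add up to at most
$$-\frac{l_m}3\cdot\frac{\delta\lambda_{2m}}{8C}\le-\frac{\eta\delta L}{48C}=-\frac\delta4,$$
so that $Y_{m+l_m}\le Y_m$. Induction on the blocks gives $Y_n\le\delta$.

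**The bound $\sigma_n\ge n/20$.** It suffices to prove that $\sigma_m\ge m/10$ for every $m=2^in_0\le n$. This holds for $m=n_0$. Suppose that $2m\le n$ and $\sigma_m\ge m/10$, but $\sigma_{2m}<m/5$.

There are then fewer than $m/10$ rejections between $m$ and $2m$. More than $m/3-m/10>m/5$ steps $\xi_+$ are therefore accepted. By (8) and (9),
$$h(\theta_{2m})-h(\theta_m)\ge\frac m5\cdot\frac{\lambda_m}{2C}-\frac{m\lambda_m}{20C^3}\ge\frac{Lm^{1-\tau}}{20C}\ge14C^3m^{1-\tau}.$$
On the other hand, $m$ is good and $\theta_{2m}\in\mathcal K_{\sigma_{2m}}$, so (H2.2) gives
$$h(\theta_{2m})-h(\theta_m)\le h_{\sigma_{2m}}-h_{\sigma_m}+1\le3C_0m^{1-\tau}.$$
These two bounds are incompatible. Hence $\sigma_{2m}\ge m/5$, and $\sigma_n\ge n/20$ follows.

Every time $n\ge n_0$ is thus good. Therefore $\sigma_n\to\infty$ and $h(\theta_n)\ge h_{\sigma_n}-1\to\infty$, which proves Proposition 2. □
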